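# A Minimax-Optimal Higher-Order Learner for Individualized Outcomes in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The DR$Q$-learner of Javurek et al. (2025) estimates the best approximation of an off-policy $Q$-function within a model class. Its error is bounded by $(\varepsilon_\pi+\varepsilon_w)\varepsilon_Q$, where the three quantities are the first-stage errors in the behavioral policy, a conditional density ratio, and the $Q$-function. We show that this product is not the optimal rate, and we determine the rate that is. From $n$ trajectories of length $T$, our learner attains the error
$$\delta_n+(\varepsilon_\pi+\varepsilon_w^{T})\min\{\varepsilon_Q,\varepsilon_{\mathcal G}\},$$
where $\delta_n$ is the regression rate of the model class and $\varepsilon_{\mathcal G}$ is its approximation error. The guarantee holds in finite samples and on general state spaces, and the learner does not need to know any of the errors. For every fixed $T$, we prove a matching lower bound for all learners with black-box nuisance estimates. Hence, on continuous state spaces, the trajectory length is exactly the attainable order of robustness to the density ratio.

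## 1 Introduction

Choosing a long-term treatment for a patient requires a prediction of that patient's outcome under a policy that has not been deployed. In a Markov decision process (MDP), this prediction is the $Q$-function of the evaluation policy. It often has to be reported through a restricted class $\mathcal G$, for example an interpretable one. The natural target is then the best approximation $g^*\in\mathcal G$ of $Q$.

Javurek et al. (2025) introduced a Neyman-orthogonal loss for this target. Their quasi-oracle theorem (Theorem 2 there; see Section 4.1) bounds the error of its population minimizer by a product of nuisance errors,
$$\|\hat g-g^*\|\lesssim(\varepsilon_\pi+\varepsilon_w)\,\varepsilon_Q. \tag{1}$$
The term $\varepsilon_w\varepsilon_Q$ is the main obstacle. The behavioral policy is known in a randomized trial. The ratio $w$, however, is a function of two states and depends on the unknown dynamics over all future steps.

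In this paper, we replace (1) by
$$\|\hat g-g^*\|\lesssim\delta_n+(\varepsilon_\pi+\varepsilon_w^{T})\min\{\varepsilon_Q,\varepsilon_{\mathcal G}\} \tag{2}$$
and show that (2) cannot be improved. The term $\delta_n$ is the sampling error, which (1) leaves out.

We make three **contributions**:

- ***A stronger guarantee.*** The error $\varepsilon_w$ enters through its $T$-th power, and $\varepsilon_Q$ is replaced by the approximation error whenever the latter is smaller. The second gain is already present for one-step transitions. The bound also holds for the square root of the excess risk.
- ***A new method.*** We iterate the debiasing step on functions of trajectory segments. This avoids the point masses that tie earlier iterated debiasing to discrete states.
- ***Optimality.*** A minimax lower bound matches every term of (2). It turns the known sufficient condition for quasi-oracle efficiency into a weaker condition that is also necessary.

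## 2 Related work

Three lines of work are relevant.

**Orthogonal learning and its limits:** Product bounds such as (1) are the standard output of orthogonal statistical learning (Foster & Syrgkanis, 2023; Kennedy, 2023). Higher-order corrections and higher-order orthogonality go back to Robins et al. (2008) and Mackey et al. (2018). Balakrishnan et al. (2023) and Jin & Syrgkanis (2024) show that first-order debiasing is optimal for several scalar functionals when the nuisances are black boxes. We adopt their notion of optimality. Our lower bound for the $\varepsilon_\pi$ term is a version of the random-sign construction of Robins et al. (2009). The $\varepsilon_w^T$ term needs a different construction.

**Debiasing in MDPs:** Our pseudo-outcome builds on the sequential doubly robust return of Jiang & Li (2016) and Thomas & Brunskill (2016). The idea of iterating a correction based on the conditional density ratio, and thereby obtaining powers of its error, is due to Shi et al. (2021). Their ratio contains the atom $\mathbb 1\{x'=x\}/p(x)$ and is assumed bounded. As Javurek et al. (2025) point out, this does not carry over to continuous states. Our lower bound shows that the difficulty is real: from one-step transitions, no method obtains a power of $\varepsilon_w$ above one.

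**Off-policy $Q$-function evaluation under misspecification:** For occupancy-weighted fitted $Q$-evaluation, van der Laan & Kallus (2026) show that weight errors are damped by a small approximation error. Their method approaches a projected Bellman fixed point, which in general differs from $g^*$, and their bound multiplies the approximation error by a factor above one. Amortila et al. (2023) study such factors for linear classes. Tournament methods (Xie & Jiang, 2021; van der Laan et al., 2026) also give constant-factor guarantees. We use a tournament only as an auxiliary pilot step. It takes penalized pairwise-difference critics from van der Laan et al. (2026) and, following Xie & Jiang (2021), exploits bounded transition densities.

**Research gap:** We know of no earlier result that improves on (1) for the target $g^*$ on general state spaces, or that identifies the optimal dependence on the three nuisance errors.

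## 3 Problem formulation

**Notation:** The state space $\mathcal S$ is arbitrary, the action space $\mathcal A$ is finite, and $x=(s,a)$. For the evaluation policy $\pi_e$, we write $\pi_e(x)=\pi_e(a\mid s)$ and $f(s,\pi_e)=\sum_a\pi_e(a\mid s)f(s,a)$. The discount factor is $\gamma\in(0,1)$, and $V=1/(1-\gamma)$. We assume throughout that minimizers exist and that all suprema and minimizers are measurable.

**Data-generating process:** We observe $n$ independent trajectories
$$O=(S_0,A_0,R_0,\dots,S_{T-1},A_{T-1},R_{T-1},S_T).$$
Here $S_0\sim p_b$ and $A_t\sim\pi_b(\cdot\mid S_t)$. Given the past, $(R_t,S_{t+1})$ is drawn from a time-invariant kernel at $X_t=(S_t,A_t)$, and $R_t\in[0,1]$. The case $T=1$ is the model of independent transitions. The law $p_b$ may be stationary, but our upper bounds do not need this.

**Key quantities:** Let $\nu=p_b\pi_e$. The norms $\|\cdot\|_p$, with $\|\cdot\|=\|\cdot\|_2$, and the inner product $\langle\cdot,\cdot\rangle$ refer to $\nu$. Let $\bar r$ be the mean reward and $Pf(x)=\mathbb E[f(S_1,\pi_e)\mid X_0=x]$. Then $Q=\sum_{t\ge0}\gamma^tP^t\bar r$. The conditional density ratio and its integral operator are
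$$w(s'\mid x)=\frac{\sum_{t\ge1}\gamma^t p_e(S_t=s'\mid X_0=x)}{p_b(s')},\qquad Wf(x)=\int w(s'\mid x)f(s',\pi_e)\,p_b(ds'),$$
where $p_e$ denotes the law under $\pi_e$. (The factor $\gamma^t$ is missing from the definition in Javurek et al., but is present in their derivation.) Thus
$$W=\sum_{t\ge1}\gamma^tP^t,\qquad (I+W)(I-\gamma P)=I. \tag{3}$$

### 3.1 Causal target and assumptions

**Objective:** Under positivity, consistency and unconfoundedness, $Q$ is the individualized potential outcome under $\pi_e$ (Javurek et al., 2025, Lemmas 1–2). We want to estimate $g^*=\arg\min_{g\in\mathcal G}\|g-Q\|$.

We are given estimates $(\hat\pi_b,\hat w,\hat Q)$ fitted on independent data, which we treat as fixed. For constants $\kappa$ and $B$, we assume:

1. *Overlap:* $\pi_b,\hat\pi_b\in[\kappa,1]$ wherever $\pi_e>0$, with $\kappa>0$.
2. *Boundedness:* $0\le w,\hat w\le B$, and $\hat Q$ and all $g\in\mathcal G$ take values in $[0,V]$.
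3. *Convexity:* $\mathcal G$ is convex.

By convexity, $\langle g-g^*,Q-g^*\rangle\le0$ for $g\in\mathcal G$. The excess risk therefore satisfies
$$\mathcal E(g):=\|g-Q\|^2-\|g^*-Q\|^2=\|g-g^*\|^2-2\langle g-g^*,Q-g^*\rangle\ge\|g-g^*\|^2. \tag{4}$$

**Errors:** We set
$$\varepsilon_\pi=\|\hat\pi_b-\pi_b\|_4,\quad \varepsilon_w=\|\hat w-w\|_{L^2(p_b\otimes\nu)},\quad \varepsilon_Q=\|\hat Q-Q\|_4,\quad \varepsilon_{\mathcal G}=\|g^*-Q\|_4.$$
Javurek et al. use fourth moments for all three nuisances. For $w$, we need only the second.

**Oracle rate:** Let $S^1,\dots,S^n$ be independent draws from $p_b$, and let $\sigma_i$ be independent uniform signs. Define
$$\mathfrak R_n(r)=\sum_a\mathbb E\sup_{f\in\mathcal G-\mathcal G,\ \|f\|\le r}\Big|\frac1n\sum_{i}\sigma_i\,\pi_e(a\mid S^i)f(S^i,a)\Big|.$$
Let $\delta_n\ge n^{-1/2}$ satisfy $\mathfrak R_n(\delta_n)\le\delta_n^2$. This is the usual critical radius, which governs least squares over $\mathcal G$ when unbiased outcomes for $Q$ are observed. One can take $\delta_n\asymp n^{-1/2}$ for classes of fixed linear dimension, and $\delta_n\asymp n^{-s/(2s+d)}$ for $s$-Hölder balls on $[0,1]^d$ with $s>d/2$.

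## 4 A roadmap to higher-order learning

### 4.1 Why first-order debiasing is sub-optimal

Let $\hat W$ be the operator with kernel $\hat w$. If $\hat\pi_b=\pi_b$, averaging the two pseudo-outcomes of the DR$Q$ loss shows that its population minimizer is the projection onto $\mathcal G$ of
$$\hat Q+(I+\hat W)(\bar r+\gamma P\hat Q-\hat Q). \tag{5}$$

Suppose that $\bar r\equiv1/2$, that next states are drawn from $p_b$, and that $\mathcal G$ contains the constants in $[0,V]$. Let $\psi:\mathcal S\to\{\pm1\}$ have mean zero. For small $\varepsilon_Q$ and $\varepsilon_w$, take $\hat Q=Q+\varepsilon_Q\psi(s)$ and $\hat w=w+\varepsilon_w\psi(s')$. Then (5) equals $Q-\varepsilon_w\varepsilon_Q$. So the DR$Q$-learner has error exactly $\varepsilon_w\varepsilon_Q$ for every $T$, although $Q\in\mathcal G$. A better rate requires a different learner.

The example also fixes how Theorem 2 of Javurek et al. must be read. Taken literally, its display bounds the squared error by fourth powers of the products, which the example contradicts. We use the second-order reading (1), which is the one described in their text.

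### 4.2 Intuition behind debiasing along trajectories

Equation (5) is one step of Richardson's iteration for the Bellman equation, with $I+\hat W$ as an approximate inverse of $I-\gamma P$. By (3), each step multiplies the error by $(W-\hat W)(I-\gamma P)$.

A second step needs the value of (5) at the observed next state. That value involves a conditional expectation at a state which, in a continuous space, no other trajectory visits. However, the continuation of the same trajectory gives an unbiased estimate of it. Each additional transition therefore pays for one more step of the iteration.

To replace $\varepsilon_Q$ by $\min\{\varepsilon_Q,\varepsilon_{\mathcal G}\}$, we start the iteration from a pilot that competes with both $\hat Q$ and $g^*$. We then select between two final regressions.

## 5 Our higher-order DR$Q$-learner

We first construct the pseudo-outcome and state our guarantees. We then give the full algorithm.

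### 5.1 Theoretical results

Fix an order $k\in\{1,\dots,T\}$. Split the data into folds $0,\dots,k+2$, each of size $m=\lfloor n/(k+3)\rfloor\ge1$. Write $\mathbb P^{(j)}$ for the average over fold $j$. In the upper bounds, $\lesssim$ hides constants that depend only on $k,\gamma,\kappa,B$ and $|\mathcal A|$, unless stated otherwise.

Let $\hat\rho=\pi_e/\hat\pi_b$, set to zero where $\pi_e=0$. Let $O^+$ be the trajectory $O$ with its first transition removed. For a function $g$, define the temporal-difference error
$$d_g(O)=R_0+\gamma g(S_1,\pi_e)-g(X_0).$$
Given a pilot $q$, set $U_0=0$ and, for $j=0,\dots,k-1$,
$$\begin{aligned}
Z_j(O)&=d_q(O)+\gamma\hat\rho(X_1)U_j(O^+)-U_j(O),\\
c_j(x)&=\mathbb P^{(j+1)}\big[\hat w(S_0\mid x)\,\hat\rho(X_0)\,Z_j(O)\big],\\
U_{j+1}(O)&=U_j(O)+Z_j(O)+c_j(X_0).
\end{aligned} \tag{6}$$
In particular, $Z_0=d_q$. By induction, $U_j$ uses only the first $j$ transitions of its argument, so the recursion is well defined. Our pseudo-outcome is
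$$Y=q(X_0)+U_k(O).$$

**Theorem 1 (*Higher-order orthogonality*).** *Let $q$ take values in $[0,V]$ and be independent of folds $1,\dots,k$. Let $e_k(x)=Q(x)-\mathbb E[Y\mid X_0=x]$, where the expectation is over a new trajectory. Under Assumptions 1–2, $|Y|\lesssim1$ and*
$$\mathbb E\big[\|e_k\|^2\mid q\big]\lesssim n^{-1}+(\varepsilon_\pi+\varepsilon_w^k)^2\,\|q-Q\|^2.$$
*If $\hat\pi_b=\pi_b$ and the averages in (6) are replaced by expectations, then*
$$e_k=\{(W-\hat W)(I-\gamma P)\}^k(Q-q).$$

*Proof.* See Appendix A.1. ∎

**Theorem 2 (*Quasi-oracle efficiency*).** *Under Assumptions 1–3, for every $\alpha\in(0,1)$, the output $\hat g\in\mathcal G$ of Algorithm 1 satisfies, with probability at least $1-\alpha$,*
$$\|\hat g-g^*\|\le\sqrt{\mathcal E(\hat g)}\le C\Big[\delta_n+(\varepsilon_\pi+\varepsilon_w^k)\min\{\varepsilon_Q,\varepsilon_{\mathcal G}\}\Big].$$
*The constant $C$ depends only on $\alpha,k,\gamma,\kappa,B$ and $|\mathcal A|$.*

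**Corollary 1 (*Robustness*).** *If $\delta_n\to0$, the bound tends to zero in each of three cases: $\varepsilon_Q\to0$; $\varepsilon_\pi+\varepsilon_w\to0$; or $\varepsilon_{\mathcal G}\to0$. If $\pi_b$ is known, $\varepsilon_Q=O(n^{-a})$ and $\varepsilon_w=O(n^{-b})$, then the learner with $k=T$ attains the oracle rate $\delta_n$ whenever $a+Tb\ge1/2$.*

*Proof.* See Appendices A.2–A.4 for the theorem. The corollary follows by substitution. ∎

For a parametric class, (1) requires $a+b\ge1/2$. By Corollary 1, any $b>0$ suffices once $T\ge1/(2b)$, even if $\hat Q$ is inconsistent and $\mathcal G$ is misspecified.

We now turn to optimality. Let $\mathcal S=[0,1]^d$ with uniform $p_b$, let $\mathcal A=\{-1,1\}$, and let $\pi_e(a\mid s)=\pi_e(a)>0$. Let $\mathcal G$ be any convex class of $[0,V]$-valued functions that is compact in $L^2(\nu)$ and contains all such functions of the action alone.

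Fix radii $\bar\varepsilon_\pi,\bar\varepsilon_w,\bar\varepsilon_Q,\bar\varepsilon_{\mathcal G}\in[0,1]$. An *instance* consists of an MDP, a behavioral policy for which $p_b$ is stationary, and nuisance estimates. It must satisfy Assumptions 1–2 with $\kappa=1/4$ and $B=2V$, and each of its four errors must be at most the corresponding radius.

We call $\delta_n$ *sharp*, with constant $c_0>0$, if there are $g_1,\dots,g_M\in\mathcal G$ with $M\ge4$ such that
$$\log M\ge c_0n\delta_n^2,\qquad c_0\delta_n\le\|g_i-g_j\|\le\|g_i-g_j\|_4\le\delta_n\quad(i\ne j).$$
Both examples in Section 3.1 are sharp. For the first, take four constants. For the second, take the usual packing by bump functions.

**Theorem 3 (*Minimax optimality*).** *For all $n,T\ge1$ and every learner $\hat g$, which may use the data, the nuisance estimates and the radii, there is an instance on which, with probability at least $1/4$,*
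$$\|\hat g-g^*\|\ge c\,(\bar\varepsilon_\pi+\bar\varepsilon_w^{T})\min\{\bar\varepsilon_Q,\bar\varepsilon_{\mathcal G}\}.$$
*Here $c>0$ depends only on $T$ and $\gamma$. If $\delta_n$ is sharp and $\bar\varepsilon_Q\ge\delta_n$, then $c\,\delta_n$ may be added to the right-hand side, with $c$ depending also on $\pi_e$ and $c_0$.*

*Proof.* See Appendix A.5. ∎

The condition $\bar\varepsilon_Q\ge\delta_n$ says that the first stage is not already better than the oracle rate. Under this condition and sharpness, Theorems 2 and 3 show that (2) is the minimax rate. Quasi-oracle efficiency over all instances is then possible **if and only if**
$$(\bar\varepsilon_\pi+\bar\varepsilon_w^T)\min\{\bar\varepsilon_Q,\bar\varepsilon_{\mathcal G}\}=O(\delta_n).$$

### 5.2 Implementation

Let $\mathrm{soft}_\tau(u)=\mathrm{sign}(u)(|u|-\tau)_+$. Put $\mathcal F=\mathcal G\cup\{\hat Q\}$ and $\mathcal H=\{\lambda(g-g'):\lambda\in[0,1],\ g,g'\in\mathcal F\}$.

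**Algorithm 1.** *Input:* the data, $(\hat\pi_b,\hat w,\hat Q)$, the class $\mathcal G$, the order $k$, and the level $\alpha$.

**Step 1 (pilot).** Let $q$ minimize over $g\in\mathcal F$ the criterion
$$J(g)=\sup_{f\in\mathcal H,\ \tau\in[0,V]}\Big\{\mathbb P^{(0)}\big[\pi_e(X_0)\{\mathrm{soft}_\tau(f(X_0))\,d_g(O)-f(X_0)^2\}\big]-\tau^2\Big\}.$$

**Step 2 (debiasing).** Construct $Y$ by (6).

**Step 3 (regression).** Let $\hat g_0$ and $\hat g_1$ minimize over $\mathcal G$, respectively,
$$\begin{aligned}
L_0(g)&=\mathbb P^{(k+1)}\big[\hat\rho(X_0)(Y-g(X_0))^2\big],\\
L_1(g)&=L_0(g)+\mathbb P^{(k+1)}\big[(\hat Q-g)^2(S_0,\pi_e)-\hat\rho(X_0)(\hat Q-g)^2(X_0)\big].
\end{aligned}$$

**Step 4 (selection).** Put $f=\hat g_1-\hat g_0$ and $\bar g=(\hat g_0+\hat g_1)/2$. For weights $\omega\in[1,1/\kappa]^m$, one for each trajectory of the last fold, define the imbalance
$$\mathcal I(\omega,h)=\mathbb P^{(k+2)}\big[\omega\,\pi_e(X_0)(fh)(X_0)-(fh)(S_0,\pi_e)\big].$$
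Let $\tilde\omega$ minimize $\mathbb P^{(k+2)}[\pi_e(X_0)(\omega-1/\hat\pi_b(X_0))^4]$ subject to
$$\mathcal I(\omega,\hat g_0-\hat Q)^2\le\frac{2V^2}{\kappa m\alpha}\,\mathbb P^{(k+2)}\big[f^2(S_0,\pi_e)\big]. \tag{7}$$
Terms with $\pi_e(X_0)=0$ are read as zero. If (7) is infeasible, return $\hat g_1$. Otherwise compute
$$\Gamma=\mathbb P^{(k+2)}\big[\{f(\hat Q-\bar g)\}(S_0,\pi_e)+\tilde\omega\,\pi_e(X_0)f(X_0)\{Y-\hat Q(X_0)\}\big].$$
Return $\hat g_1$ if $\Gamma\ge0$, and $\hat g_0$ otherwise.

Step 4 adapts the idea of approximate balancing weights (Zubizarreta, 2015; Athey et al., 2018). It is needed only because we do not know whether $\varepsilon_Q$ or $\varepsilon_{\mathcal G}$ is smaller.

**Conclusion:** With black-box nuisances, trajectories of length $T$ permit robustness of order exactly $T$ to the density ratio, and of order exactly one to the behavioral policy. For fixed $k$, our constants are polynomial in the effective horizon $V$, but they grow exponentially in $k$. We do not claim that their dependence on $T$ or $\gamma$ is sharp. Our results are statistical: Step 1 is a min–max problem for which we give no computational guarantee, and we report no experiments.

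## References

- Amortila, P., Jiang, N., Szepesvári, C. (2023). The optimal approximation factors in misspecified off-policy value function estimation. *ICML*.
- Athey, S., Imbens, G., Wager, S. (2018). Approximate residual balancing. *JRSS B*.
- Balakrishnan, S., Kennedy, E., Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. Preprint.
- Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Mathématique*.
- Foster, D., Syrgkanis, V. (2023). Orthogonal statistical learning. *Annals of Statistics*.
- Javurek, E., Melnychuk, V., Schweisthal, J., Hess, K., Frauen, D., Feuerriegel, S. (2025). An orthogonal learner for individualized outcomes in Markov decision processes. arXiv:2509.26429.
- Jiang, N., Li, L. (2016). Doubly robust off-policy value evaluation for reinforcement learning. *ICML*.
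- Jin, J., Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. Preprint.
- Kennedy, E. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electronic Journal of Statistics*.
- Mackey, L., Syrgkanis, V., Zadik, I. (2018). Orthogonal machine learning: power and limitations. *ICML*.
- Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *ALT*.
- Robins, J., Li, L., Tchetgen Tchetgen, E., van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*.
- Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*.
- Shi, C., Wan, R., Chernozhukov, V., Song, R. (2021). Deeply-debiased off-policy interval estimation. *ICML*.
- Thomas, P., Brunskill, E. (2016). Data-efficient off-policy policy evaluation for reinforcement learning. *ICML*.
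- van der Laan, L., Kallus, N. (2026). Fitted $Q$-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.
- van der Laan, L., Syrgkanis, V., Kallus, N. (2026). Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748.
- Xie, T., Jiang, N. (2021). Batch value-function approximation with only realizability. *ICML*.
- Zubizarreta, J. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *JASA*.

## A Proofs

Let $D=\pi_b/\hat\pi_b$ where $\pi_e>0$, and $D=1$ elsewhere. Put $\Delta=D-1$. Then $\kappa\le D\le1/\kappa$ and $\|\Delta\|_4\le\varepsilon_\pi/\kappa$. Assumption 2, the inequality $\gamma P|f|\le W|f|$, and Cauchy–Schwarz give, for bounded $f$,
$$\max\{|\gamma Pf|,|Wf|,|\hat Wf|\}\le B\|f\|_1\ \text{ pointwise},\qquad\|(W-\hat W)f\|\le\varepsilon_w\|f\|. \tag{8}$$

### A.1 Higher-order orthogonality (Theorem 1)

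We have $|d_q|\le V$, $\hat\rho\le1/\kappa$ and $\hat w\le B$. Induction in (6) then gives $|U_j|,|Z_j|\lesssim1$, and hence $|Y|\lesssim1$.

Let $u_j$ and $z_j$ be the conditional means of $U_j(O)$ and $Z_j(O)$ given $X_0$, for a new trajectory $O$. Put $e_j=Q-q-u_j$, so that $e_0=Q-q$ and $u_j=e_0-e_j$.

The Bellman equation gives $\mathbb E[d_q\mid X_0]=(I-\gamma P)e_0$. The Markov property gives $\mathbb E[\hat\rho(X_1)U_j(O^+)\mid X_0]=P(Du_j)$. Therefore
$$z_j=(I-\gamma P)e_0+\gamma P(Du_j)-u_j=(I-\gamma P)e_j+\gamma P(\Delta u_j). \tag{9}$$
Apply $I+W$ and use (3), which also gives $(I+W)\gamma P=W$. This yields
$$e_j=(I+W)z_j-W(\Delta u_j).$$

Given $q$ and folds $1,\dots,j$, the value $c_j(x)$ is an average of $m$ independent bounded variables with mean $\hat W(Dz_j)(x)$. So $c_j=\hat W(Dz_j)+\xi_j$ with $\mathbb E[\|\xi_j\|^2\mid q]\lesssim1/n$. By (6), $e_{j+1}=e_j-z_j-c_j$, and hence
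$$e_{j+1}=(W-\hat W)z_j-\hat W(\Delta z_j)-W(\Delta u_j)-\xi_j. \tag{10}$$
If $\Delta=0$ and $\xi_j=0$, then (9) and (10) give the identity stated in the theorem.

In general, (8) and (9) give $\|z_j\|\lesssim\|e_j\|+\varepsilon_\pi\|u_j\|$. Also $\|u_j\|\le\|e_0\|+\|e_j\|$. Since $\varepsilon_w\le B$ and $\varepsilon_\pi\le1$, equations (8) and (10) imply
$$\|e_{j+1}\|\lesssim(\varepsilon_w+\varepsilon_\pi)\|e_j\|+\varepsilon_\pi\|e_0\|+\|\xi_j\|.$$
Iterating gives $\|e_k\|\lesssim(\varepsilon_w^k+\varepsilon_\pi)\|e_0\|+\sum_{j<k}\|\xi_j\|$. Squaring and taking expectations completes the proof. ∎

### A.2 A localization lemma

We use two published inequalities.

- *Vector contraction* (Maurer, 2016). If the maps $\phi_i$ are $L$-Lipschitz in the Euclidean norm, then for independent uniform signs,
$$\mathbb E\sup_\theta\sum_i\sigma_i\phi_i(y_i(\theta))\le\sqrt2L\,\mathbb E\sup_\theta\sum_{i,l}\sigma_{il}\,y_{il}(\theta).$$
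- *Talagrand's inequality* (Bousquet, 2002). Let $\Omega$ be the supremum of the absolute centered averages of $m$ i.i.d. observations, over functions bounded by $b$ with variance at most $v^2$. With probability at least $1-e^{-z}$, we have $\Omega\le C(\mathbb E\Omega+v\sqrt{z/m}+bz/m)$ for a universal $C$.

**Lemma 1.** *For each action $a$, let $\Phi_a(O;u,v,\tau)$ be $L$-Lipschitz in $(u,v,\tau)\in[-V,V]^2\times[0,V]$ and vanish at the origin. Put*
$$\ell_{f,\tau}(O)=\sum_a\pi_e(a\mid S_0)\,\Phi_a\big(O;f(S_0,a),f(S_1,\pi_e),\tau\big).$$
*For any fold $j$ and any $c>0$, there is a random variable $\Xi\ge0$ with $\mathbb E\Xi\lesssim\delta_n^2$ such that*
$$|(\mathbb P^{(j)}-\mathbb E)\ell_{f,\tau}|\le c(\|f\|^2+\tau^2)+\Xi\qquad\text{for all }f\in\mathcal H,\ \tau\in[0,V].$$
*The hidden constant depends also on $L$ and $c$.*

*Proof.* The loss is a Lipschitz function of $\tau$ and the coordinates $y_{t,a}=\pi_e(a\mid S_t)f(S_t,a)$, for $t\in\{0,1\}$ and $a\in\mathcal A$. It vanishes at the origin. The law of $S_1$ is at most $(B/\gamma)p_b$ by Assumption 2. Hence $|\ell_{f,\tau}|\lesssim1$ and $\mathbb E\ell_{f,\tau}^2\lesssim\|f\|^2+\tau^2$.

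Let $\Omega_r$ be the supremum of $|(\mathbb P^{(j)}-\mathbb E)\ell_{f,\tau}|$ over $\|f\|^2+\tau^2\le r^2$. We claim that $\mathbb E\Omega_r\lesssim r\delta_n$ for $r\ge\delta_n$. By symmetrization and vector contraction, it suffices to bound the Rademacher average of each coordinate.

*The coordinate $\tau$* contributes at most $r/\sqrt m$.

*The coordinates $y_{0,a}$.* Convexity gives $\mathfrak R_n(r)\le r\delta_n$. Expected unnormalized Rademacher suprema increase with the sample size, so $f\in\mathcal G-\mathcal G$ contributes at most $(n/m)r\delta_n$. The remaining elements of $\mathcal H$ have the form $\pm\lambda(g-\hat Q)$. Choose $g_0\in\mathcal G$ with $\|g_0-\hat Q\|\le\inf_{g\in\mathcal G}\|g-\hat Q\|+r$, and write
$$\lambda(g-\hat Q)=\lambda(g_0-\hat Q)+\lambda(g-g_0).$$
The first summand is a multiple of one fixed function and has norm at most $2r$. The second lies in $\mathcal G-\mathcal G$ and has norm at most $3r$. Together they contribute $\lesssim r\delta_n$.

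*The coordinates $y_{1,a}$.* Let $\varphi(i)$ be the expected unnormalized Rademacher supremum for $i$ copies of $S_1$. It is nondecreasing and subadditive, so $\varphi(i)\ge i\varphi(m)/(2m)$ for $i\le m$. The law $p_b$ is a mixture that gives weight $\gamma/B$ to the law of $S_1$. By Jensen's inequality, the corresponding quantity for $m$ draws from $p_b$ is at least $\mathbb E\varphi(\mathrm{Bin}(m,\gamma/B))\ge\gamma\varphi(m)/(2B)$. The previous case therefore applies, and the claim follows.

For $z\ge1$, apply Talagrand's inequality at the radii $r_i=2^i\sqrt z\,\delta_n$ and levels $2^iz$, for $i\ge0$. With probability at least $1-2e^{-z}$, we have $\Omega_{r_i}\lesssim2^{3i/2}z\delta_n^2$ for all $i$. On the shell between $r_{i-1}$ and $r_i$, the penalty $c(\|f\|^2+\tau^2)$ is at least $c4^{i-1}z\delta_n^2$. Let $\Xi$ be the supremum of the deviation minus the penalty. On the event above, $\Xi\lesssim z\delta_n^2$. Integrating over $z$ proves the lemma. ∎

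### A.3 The pilot

**Lemma 2.** *The pilot satisfies $\mathbb E\|q-Q\|^2\lesssim\delta_n^2+\min\{\varepsilon_Q,\varepsilon_{\mathcal G}\}^2$.*

*Proof.* Let $g^\circ$ be whichever of $\hat Q$ and $g^*$ is closer to $Q$. Put $e=\|g^\circ-Q\|\le\min\{\varepsilon_Q,\varepsilon_{\mathcal G}\}$. Let $\mu=p_b\pi_b\pi_e$, so that $\kappa\nu\le\mu\le\nu$.

*Upper bound on $J(g^\circ)$.* By (8), the population objective at $(f,\tau)$ is at most $(1+B)e\|f\|-\kappa\|f\|^2-\tau^2$. Lemma 1 with $c=\kappa/2$ gives $J(g^\circ)\le Ce^2+\Xi$.

*Lower bound on $J(q)$.* We use a truncation in the style of Stampacchia's proof of the maximum principle. Put $f=g^\circ-q$ and $K=BV/\sqrt\kappa$. The map $\tau\mapsto K\|\mathrm{soft}_\tau(f)\|_\mu-\tau$ is continuous, nonnegative at $0$, and negative at $V$. So there is $\tau\in[0,V]$ for which $h=\mathrm{soft}_\tau(f)$ satisfies $\tau=K\|h\|_\mu$.

Since $|f|\le\tau+|h|$, we have $\|f\|_\mu\le(1+K)\|h\|_\mu$. By (8), we also have
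$$|\gamma Pf|\le\gamma\tau+B\kappa^{-1/2}\|h\|_\mu=\tau.$$
As $hf=h^2+\tau|h|$, it follows that $h\,(f-\gamma Pf)\ge h^2$ pointwise.

Evaluate the objective of $J(q)$ at $(\lambda f,\lambda\tau)$, where $\lambda=1/\{4(1+K)^2\}$. We have $\mathrm{soft}_{\lambda\tau}(\lambda f)=\lambda h$ and $d_q=d_{g^\circ}+f(X_0)-\gamma f(S_1,\pi_e)$. The population value is therefore at least
$$\lambda\|h\|_\mu^2-\lambda(1+B)e\|h\|_\mu-2\lambda^2(1+K)^2\|h\|_\mu^2=\tfrac\lambda2\|h\|_\mu^2-\lambda(1+B)e\|h\|_\mu.$$
Apply Lemma 1 with
$$\Phi_a=\mathbb 1\{A_0=a\}\{\lambda\,\mathrm{soft}_\tau(u)(d_{g^\circ}+u-\gamma v)-\lambda^2u^2\}.$$
Since $\|f\|^2+\tau^2\lesssim\|h\|_\mu^2$, a small enough $c$ bounds the deviation by $\frac\lambda4\|h\|_\mu^2+\Xi'$.

Now $J(q)\le J(g^\circ)$ gives $\|h\|_\mu^2\lesssim e^2+\Xi+\Xi'$. The lemma follows because $\|q-Q\|\le e+\|f\|\lesssim e+\|h\|_\mu$. ∎

### A.4 Quasi-oracle efficiency (Theorem 2)

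Put $\Lambda=\delta_n+(\varepsilon_\pi+\varepsilon_w^k)\min\{\varepsilon_Q,\varepsilon_{\mathcal G}\}$. Theorem 1 and Lemma 2 give $\mathbb E\|e_k\|^2\lesssim\Lambda^2$.

**The two regressions.** Condition on folds $0,\dots,k$, and let $f=g-g^*$. Since $\mathbb E[Y\mid X_0]=Q-e_k$, expanding the squares gives
$$\begin{aligned}
\mathbb E[L_0(g)-L_0(g^*)]&=\langle f,Df\rangle-2\langle f,Q-g^*\rangle-2\langle f,\Delta(Q-g^*)-De_k\rangle,\\
\mathbb E[L_1(g)-L_1(g^*)]&=\|f\|^2-2\langle f,Q-g^*\rangle-2\langle f,\Delta(Q-\hat Q)-De_k\rangle.
\end{aligned}$$
In each line, the first two terms sum to at least $\kappa\mathcal E(g)$, by (4) and $D\ge\kappa$. By Hölder's inequality, the last term in the line for $L_i$ is at least $-2b_i\|f\|$, where
$$b_0=(\varepsilon_\pi\varepsilon_{\mathcal G}+\|e_k\|)/\kappa,\qquad b_1=(\varepsilon_\pi\varepsilon_Q+\|e_k\|)/\kappa.$$

Because $Y$ is bounded, both loss differences have the form required in Lemma 1. Take $c=\kappa/2$ and use $L_i(\hat g_i)\le L_i(g^*)$ together with (4). This gives
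$$0\ge\tfrac\kappa2\mathcal E(\hat g_i)-2b_i\sqrt{\mathcal E(\hat g_i)}-\Xi_i,$$
so $\mathcal E(\hat g_i)\lesssim b_i^2+\Xi_i$. Let $i^*=1$ if $\varepsilon_Q\le\varepsilon_{\mathcal G}$, and $i^*=0$ otherwise. Then
$$\mathbb E\,\mathcal E(\hat g_{i^*})\lesssim\Lambda^2. \tag{11}$$

**The selection.** From now on, $f=\hat g_1-\hat g_0$, and constants may depend on $\alpha$. We have
$$\mathcal E(\hat g_0)-\mathcal E(\hat g_1)=2\langle f,Q-\bar g\rangle. \tag{12}$$
We show that $\Gamma$ estimates this inner product with error $\lesssim\Lambda\|f\|$.

Let $\omega^*=1/\pi_b(X_0)$, set to $1$ where $\pi_e(X_0)=0$. Condition on the earlier folds and on the initial states of the last fold. Then $\mathcal I(\omega^*,\hat g_0-\hat Q)$ has mean zero and variance at most $V^2\,\mathbb P^{(k+2)}[f^2(S_0,\pi_e)]/(\kappa m)$. By Chebyshev's inequality, $\omega^*$ satisfies (7) with probability at least $1-\alpha/2$. We work on this event.

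The rest of the proof uses Markov's inequality a fixed number of times, with constants chosen so that the total failure probability is at most $\alpha/2$. In this way we first obtain $\|e_k\|\lesssim\Lambda$, $\mathcal E(\hat g_{i^*})\lesssim\Lambda^2$, and $\mathbb P^{(k+2)}[f^2(S_0,\pi_e)]\lesssim\|f\|^2$.

Write $\|h\|_{p,m}^p=\mathbb P^{(k+2)}[\pi_e(X_0)|h|^p]$. Each of the finitely many bounded functions $h$ used below is fixed given the earlier folds. For these, Markov's inequality gives
$$\|h\|_{p,m}\lesssim\|h\|_p\ \ (p=2,4),\qquad|\mathcal I(\omega^*,h)|\lesssim\frac{\|f\|}{\sqrt m},\qquad\sup_\omega|\mathcal I(\omega,h)|\lesssim\|f\|\|h\|. \tag{13}$$
Since $\omega^*$ is feasible and $\tilde\omega$ is optimal,
$$\|\tilde\omega-\omega^*\|_{4,m}\le2\|1/\hat\pi_b-1/\pi_b\|_{4,m}\lesssim\varepsilon_\pi.$$
Hölder's inequality then gives
$$|\mathcal I(\tilde\omega,h)|\lesssim\|f\|\,(m^{-1/2}+\varepsilon_\pi\|h\|_4). \tag{14}$$

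Now decompose
$$\Gamma=\mathbb P^{(k+2)}\big[\{f(Q-\bar g)\}(S_0,\pi_e)\big]+\mathbb P^{(k+2)}\big[\tilde\omega\,\pi_e(X_0)f(X_0)\{Y-Q(X_0)\}\big]+\mathcal I(\tilde\omega,Q-\hat Q).$$

- The first term is within $C\|f\|/\sqrt m$ of its mean $\langle f,Q-\bar g\rangle$.
- In the second term, write $Y-Q=(Y-\mathbb E[Y\mid X_0])-e_k$. The weights $\tilde\omega$ are bounded and depend on the last fold only through its pairs $X_0$. Given these pairs, the first part is an average of independent centered variables, so it is $\lesssim\|f\|/\sqrt m$. The second part is $\lesssim\|f\|\|e_k\|$ by Cauchy–Schwarz.
- If $i^*=1$, the third term is $\lesssim\Lambda\|f\|$ by (14). If $i^*=0$, split $Q-\hat Q=(Q-g^*)+(g^*-\hat g_0)+(\hat g_0-\hat Q)$. Bound the three imbalances by (14), (13) and (7), respectively. Since $\|\hat g_0-g^*\|\lesssim\Lambda$ in this case, their sum is again $\lesssim\Lambda\|f\|$.

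Hence $|\Gamma-\langle f,Q-\bar g\rangle|\lesssim\Lambda\|f\|$.

If the selected $\hat g$ has the smaller excess risk of the two candidates, we are done. Otherwise $\Gamma$ has the wrong sign or is zero, so $|\langle f,Q-\bar g\rangle|\lesssim\Lambda\|f\|$. In this case, (4) also gives $\|f\|\le2\sqrt{\mathcal E(\hat g)}$. By (12),
$$\mathcal E(\hat g)\lesssim\Lambda^2+\Lambda\sqrt{\mathcal E(\hat g)},$$
and therefore $\mathcal E(\hat g)\lesssim\Lambda^2$. ∎

### A.5 Minimax optimality (Theorem 3)

It suffices to prove the lower bound for each of the three terms separately, and we may assume that the term in question is positive. In all constructions, $R_t$ is Bernoulli with mean $\bar r(X_t)$ and is conditionally independent of $S_{t+1}$. Put
$$\beta=\sum_a a\,\pi_e(a),\qquad\lambda=\frac{\min\{\bar\varepsilon_Q,\bar\varepsilon_{\mathcal G}\}}{8V}.$$

**Random labels.** Cut $\mathcal S$ along its first coordinate into $N$ slabs of equal volume, where $2^T$ divides $N$. Assign the vectors in $\{\pm1\}^T$ to the slabs uniformly at random, using each vector equally often. This defines functions $\psi_1,\dots,\psi_T:\mathcal S\to\{\pm1\}$ with two properties:

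- For every assignment, $1,\psi_1,\dots,\psi_T$ are orthonormal under $p_b$.
- As $N\to\infty$, the labels at finitely many points with distinct first coordinates converge in law to independent uniform signs.

The next two families are indexed by the assignment and by a sign $\theta\in\{\pm1\}$. Both use the estimates $\hat\pi_b=1/2$, $\hat w=\gamma V$ and $\hat Q=V/2$. In both, we will write $Q=g_\theta+h_\theta$. The part $g_\theta\in\mathcal G$ does not depend on the assignment, and $\|h_\theta\|_\infty\le\lambda V$.

**The family for $\bar\varepsilon_w^T$.** Let $\zeta=\bar\varepsilon_w/(TV)$ and $\pi_b=1/2$. Set $\psi_0(s,a)=a$, and define
$$p(s'\mid x)=1+\zeta\sum_{j=0}^{T-1}\psi_j(x)\,\psi_{j+1}(s'),\qquad\bar r(x)=\tfrac12+\theta\lambda\,\psi_T(s).$$
This is a transition density, and $p_b$ is stationary under $\pi_b$. Every $t$-step density is an average of one-step densities, so it is within $T\zeta$ of $1$. Hence $|w-\hat w|\le\gamma VT\zeta\le\bar\varepsilon_w$ and $w\le2V$.

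By orthonormality, $P\psi_j=\zeta\psi_{j-1}$ for $j\ge1$. Also $P\psi_0=\beta$. Summing the series for $Q$ gives
$$g_\theta=\tfrac V2+\theta\lambda(\gamma\zeta)^T(a+\gamma\beta V),\qquad h_\theta=\theta\lambda\sum_{j=0}^{T-1}(\gamma\zeta)^j\psi_{T-j}.$$
Since $\|a+\gamma\beta V\|^2=1+2\gamma V\beta^2+\gamma^2V^2\beta^2\ge1$, we have $\|g_+-g_-\|\ge2\lambda(\gamma\zeta)^T$.

Relative to uniform states, actions and binary rewards, one trajectory has likelihood
$$\prod_{t=0}^{T-1}\Big\{1+\zeta\sum_{j=0}^{T-1}\psi_j(X_t)\psi_{j+1}(S_{t+1})\Big\}\Big\{1+2\theta\lambda(2R_t-1)\psi_T(S_t)\Big\}.$$
Suppose the labels $\psi_j(S_t)$, $j\ge1$, are independent uniform signs, and flip those with $j>t$. This has three effects:

- The joint law of the labels is preserved.
- Every product $\psi_j(X_t)\psi_{j+1}(S_{t+1})$ is unchanged, because $j>t$ holds exactly when $j+1>t+1$.
- The label $\psi_T(S_t)$ changes sign for every $t\le T-1$.

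The flip thus turns $\theta$ into $-\theta$. So the likelihood, averaged over independent labels, does not depend on $\theta$. This is where the trajectory length enters: the label $\psi_T(S_T)$ is not flipped, but the reward at time $T$ is not observed.

**The family for $\bar\varepsilon_\pi$.** Let next states be uniform, so that $w=\hat w$. With $\zeta=\bar\varepsilon_\pi/2$, set
$$\pi_b(a\mid s)=\tfrac12\{1+\zeta a\psi_1(s)\},\qquad\bar r(x)=\tfrac12+\theta\lambda\{a\psi_1(s)-\zeta\}.$$
Then $\pi_b\ge1/4$ and $\varepsilon_\pi\le\bar\varepsilon_\pi$. Since $P(a\psi_1)=0$, we obtain
$$g_\theta=\tfrac V2-\theta\lambda\zeta V,\qquad h_\theta=\theta\lambda a\psi_1,\qquad\|g_+-g_-\|=2\lambda\zeta V.$$
With $v=A_t\psi_1(S_t)$, the likelihood factor at time $t$ is $(1+\zeta v)\{1+2\theta\lambda(2R_t-1)(v-\zeta)\}$. Its average over a uniform sign $v$ equals $1$. Again, the averaged likelihood does not depend on $\theta$.

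**From the two families to the bound.** Fix $n$ and let $N\to\infty$. For almost every data set, the $n(T+1)$ states have distinct first coordinates. The likelihoods are bounded uniformly in $N$. By dominated convergence, the law of the data, averaged over assignments, converges in total variation to a law that is the same for both values of $\theta$.

Next, for fixed $f\in L^2(p_b)$ and $j\ge1$, dominated convergence gives
$$\mathbb E\Big(\int\psi_jf\,dp_b\Big)^2=\iint f(s)f(s')\,\mathbb E[\psi_j(s)\psi_j(s')]\,ds\,ds'\to0.$$
So $\langle h_\theta,g-g_\theta\rangle\to0$ in probability for each $g\in\mathcal G$. The convergence is uniform in $g$, because $\mathcal G$ is compact and $\|h_\theta\|$ is bounded. The inequality $\langle g_\theta-g^*,Q-g^*\rangle\le0$ now gives
$$\|g^*-g_\theta\|^2\le\langle h_\theta,g^*-g_\theta\rangle\to0\quad\text{in probability}.$$
By boundedness, $\|g^*-g_\theta\|_4\to0$ in probability as well. Thus $\varepsilon_{\mathcal G}\le\lambda V+o_p(1)$, while $\varepsilon_Q\le2\lambda V$ always. With probability tending to one, the assignment therefore defines an instance.

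Let $\varsigma=\|g_+-g_-\|$. Under the common limit law, there is a $\theta$ for which $\|\hat g-g_\theta\|\ge\varsigma/2$ has probability at least $1/2$. For this $\theta$ and large $N$, the following three events hold together with probability above $1/4$:

- the assignment defines an instance;
- $\|g^*-g_\theta\|\le\varsigma/4$;
- $\|\hat g-g_\theta\|\ge\varsigma/2$.

Hence some fixed instance has $\Pr(\|\hat g-g^*\|\ge\varsigma/4)\ge1/4$. The two values of $\varsigma$ give the two nuisance terms.

**The oracle term.** Let next states and actions be uniform, and let $\hat\pi_b$ and $\hat w$ be exact. Take the packing $g_1,\dots,g_M$ from the definition of sharpness. For $0<b\le1/(4V)$, set
$$Q_i=\tfrac V2+b\big(g_i-\tfrac V2\big)\in\mathcal G,\qquad\bar r_i=Q_i-\gamma\int Q_i\,d\nu\in[\tfrac14,\tfrac34].$$
The MDP with mean reward $\bar r_i$ has $Q=g^*=Q_i$. With $\hat Q=Q_1$, we have $\varepsilon_Q\le\delta_n\le\bar\varepsilon_Q$ and $\varepsilon_{\mathcal G}=0$, so each of these is an instance.

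The targets are $bc_0\delta_n$-separated. The Kullback–Leibler divergence between any two of the data laws is at most $CnTb^2\delta_n^2$, where $C$ depends only on $\pi_e$. For a small enough constant $b$, this is at most $\frac14\log M$. By Fano's inequality, every test errs on some instance with probability at least
$$1-\tfrac14-\frac{\log2}{\log M}\ge\tfrac14.$$
Applying this to the test that picks the $Q_i$ nearest to $\hat g$ gives an instance with $\Pr(\|\hat g-g^*\|\ge bc_0\delta_n/2)\ge1/4$. ∎
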